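# A Short Pathwise Proof of the Equilibrium Theorems for Repeated Energy-Efficient Power Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** Le Treust and Lasaulce showed that selfish transmitters sharing a multiple access channel can sustain an energy-efficient operating point, as a Nash equilibrium of a finitely repeated game and as a subgame perfect equilibrium of a discounted one. Both results are derived here, in their setting of bounded channel gains and non-saturated powers, from one inequality that is checked for each fixed sequence of gains. The proof needs no dynamic programming and no estimate of expected future utilities, and it gives weaker equilibrium conditions. The discounted theorem is recovered with its published threshold. The published finite-horizon threshold, whose denominator has to be positive, omits a noise factor. It is recovered for every noise variance once this factor is restored. It is also recovered as printed when the noise variance does not exceed any transmitter's ratio of largest to smallest gain. Beyond this range, the printed version is shown to be false in general.

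## I. Introduction

In the power control (PC) game of Goodman and Mandayam [1], each transmitter maximizes the number of bits he delivers per joule. The Nash equilibrium (NE) of this game is inefficient: everybody is better off at an operating point (OP) with lower, equal received powers, studied in [2] for centralized networks. Le Treust and Lasaulce [3] showed that repetition makes the OP self-enforcing, even though each transmitter only observes his own channel gain and the total received power. Their main results, Theorems 8 and 9 of [3], give explicit equilibrium conditions for the finitely repeated game (FRG) and the discounted repeated game (DRG), for any distribution of the gains.

The proof in [3, App. D] invokes a dynamic programming principle and writes the incentive constraints with expectations over future gains. For the FRG, it reduces a deviation to one made at the last cooperative stage, and then compares the expected constraint with a worst-case one. For the DRG, it sets up a second computation and concludes by analogy.

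Subsequent papers have mainly extended the model. The authors of [4] state the DRG result for constant gains and outline the idea of a proof. The authors of [5] apply a folk theorem for stochastic games to quantized channels. The authors of [6] carry both results over to a cross-layer utility. We know of no simpler complete proof in this literature.

The contributions of this paper are as follows. First, the two theorems receive a single short proof. The gains are fixed before any incentive is examined, so they act as mere weights on the stages. Both games are then settled by the same bound on a weighted sum. Second, the conditions obtained are weaker than those of [3]. They are the best possible distribution-free conditions for these strategies in the DRG, and also in the FRG when the transmitters have identical gain and power limits. Third, the identity behind the proof shows that the OP is Pareto-optimal in the one-shot game, without the convexity assumption of [3, Prop. 5].

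The game-theoretic ideas are not new. Weighing a first deviation against a permanent punishment is Friedman's argument [7]. Ending a finite game with one-shot equilibria backed by minmax threats is the construction of Benoît and Krishna [8]. Requiring equilibrium for every sequence of stage games is the ex post notion studied by Carroll [9] and by Krasikov and Lamba [10]. The normalization of the utilities and the use of extreme gains come from [3]. The simplification consists in arguing path by path from the start and in treating both games together. No result of these works is needed in the proofs.

Sec. II presents the model and Sec. III the repeated games. The results are stated and discussed in Sec. IV and illustrated in Sec. V, before the conclusion (Sec. VI). Appendices A and C contain the whole proof of the equilibrium theorems. Appendices B and D prove the additional results.

## II. System model

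### A. Signal model

A receiver serves $K\ge2$ transmitters and uses single-user decoding. The noise variance is $\sigma^2>0$. Transmitter $i$ has a power $p_i\in[0,P_i^{\max}]$ and a channel gain $\eta_i=|g_i|^2\in[\eta_i^{\min},\eta_i^{\max}]$, with $\eta_i^{\min}>0$. His received power, interference plus noise, and signal-to-interference plus noise ratio (SINR) are

$$a_i=\eta_ip_i,\qquad I_i=\sigma^2+\sum_{j\ne i}a_j,\qquad x_i=\frac{a_i}{I_i}.$$

### B. Review of the one-shot power control game

The utility of transmitter $i$ is $u_i=R_if(x_i)/p_i$, with $u_i=0$ when $p_i=0$. Here $R_i>0$ is his rate and $f$ is the block success rate. For $0<x<\frac1{K-1}$, let

$$a(x)=\frac{\sigma^2x}{1-(K-1)x}.$$

This is the common received power at which every SINR equals $x$. The following assumptions, taken from [3, Secs. II-B and IV-A, App. B], hold throughout.

**(A1)** The function $f:(0,\infty)\to(0,1]$ is differentiable, and $f(x)/x\to0$ as $x\to0$. The equation $xf'(x)=f(x)$ has a unique positive solution $\beta^*$. The equation $x[1-(K-1)x]f'(x)=f(x)$ has a unique solution $\tilde\gamma$ in $(0,\frac1{K-1})$.

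**(A2)** The game is non-saturated: $(K-1)\beta^*<1$, and $a(\beta^*)\le\eta_i^{\min}P_i^{\max}$ for all $i$.

The sigmoidal shape of $f$ assumed in [3] is not otherwise used. The one-shot NE and the OP are the profiles

$$p_i^*=\frac{a(\beta^*)}{\eta_i},\qquad \tilde p_i=\frac{a(\tilde\gamma)}{\eta_i}.$$

## III. From the one-shot game to repeated PC games

### A. Information assumptions

The gains $\eta_i(s)$ vary with the stage $s=1,2,\dots$ within their bounds. They do not depend on the chosen powers, and their joint distribution is otherwise arbitrary. Each transmitter knows his current gain. After each stage he observes the public signal

$$\omega=\sigma^2+\sum_{j=1}^Ka_j.$$

Whatever the gains, $\omega$ equals $\sigma^2+Ka(\tilde\gamma)$ at $\tilde p$ and $\sigma^2+Ka(\beta^*)$ at $p^*$. When one of these profiles is scheduled and $\omega$ differs from the corresponding value, we say that an *alarm* occurs.

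### B. Repeated game formulation

A strategy selects a power at each stage as a measurable function of the available information. The utility of transmitter $i$ is the expectation of

$$v_i=\sum_sw_su_i(s).$$

In the FRG, $w_s=1/T$ for $1\le s\le T$. In the DRG, $w_s=\lambda(1-\lambda)^{s-1}$ for $s\ge1$, where $0<\lambda<1$.

**Definition 1 (Equilibria).** *A joint strategy is an NE if no transmitter can raise his utility by changing only his own strategy. It is subgame perfect if this remains true in the continuation game after every history.*

**Definition 2 (The plans of [3]).**

- *FRG plan, with an integer parameter $0\le T_0\le T$: play $\tilde p_i$ at stages $1,\dots,T-T_0$ and $p_i^*$ at the last $T_0$ stages. After an alarm, play $P_i^{\max}$ until the end.*
- *DRG plan: play $\tilde p_i$ until an alarm occurs, and $p_i^*$ forever after it.*

Deviations are thus detected through the public signal, as specified in Comments 1 and 3 of [3].

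## IV. Equilibrium analysis

### A. The stage utilities and the operating point

Put $h(x)=f(x)/x$, with $h(0)=0$, and $\phi(x)=[1-(K-1)x]h(x)$. Since $p_i=x_iI_i/\eta_i$, the normalized utility satisfies

$$U_i:=\frac{\sigma^2u_i}{R_i\eta_i}=h(x_i)\,\frac{\sigma^2}{I_i}.\tag{1}$$

Transmitter $i$ has no control over the second factor. With $Q_i=\sum_{j\ne i}\eta_j^{\min}P_j^{\max}$, define

$$B=h(\beta^*),\quad D=B[1-(K-1)\tilde\gamma],\quad C=\phi(\tilde\gamma),\quad N=\phi(\beta^*),\quad m_i=\frac{B\sigma^2}{\sigma^2+Q_i}.$$

The letters $D$, $C$ and $N$ stand for deviation, cooperation and Nash.

**Proposition 3 (Stage utilities).** *We have $B>D\ge C\ge N\ge m_i$. For all gains, the profiles $\tilde p$ and $p^*$ are feasible and the following table holds.*

| The others play | $U_i$ if $i$ does the same | $U_i$ for any power of $i$ |
|---|---|---|
| $\tilde p$ | $C$ | $\le D$ |
| $p^*$ | $N$ | $\le N$ |
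| $P^{\max}$ | (not needed) | $\le m_i$ |

The proof is in App. A. The next result is not used for the equilibrium theorems, but it explains why the OP is worth sustaining.

**Proposition 4 (Pareto-optimality).** *Fix the gains. At any power profile other than $\tilde p$, a transmitter with the smallest received power gets strictly less than at $\tilde p$. Hence $\tilde p$ is Pareto-optimal among the power profiles of the one-shot game.*

The proof is in App. B. Pareto-optimality is stated under a convexity assumption in [3, Prop. 5], and asserted without proof in [5, Sec. 3]. We make no claim about time-sharing between profiles.

### B. Equilibrium strategies

**Theorem 5 (Equilibrium in the FRG).** *Assume (A1), (A2), $T\ge T_0$ and, for all $i$,*

$$\eta_i^{\max}(D-C)\le T_0\,\eta_i^{\min}(N-m_i).\tag{2}$$

*Then the FRG plan is an NE for any distribution of the gains.*

**Theorem 6 (Equilibrium in the DRG).** *Assume (A1), (A2) and, for all $i$,*

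$$\eta_i^{\max}(D-C)\le\frac{1-\lambda}{\lambda}\,\eta_i^{\min}(C-N).\tag{3}$$

*Then the DRG plan is a subgame perfect NE for any distribution of the gains.*

**Corollary 7 (Theorems 8 and 9 of [3]).** *Assume (A1) and (A2).*

*(i) Let $\kappa=\sigma^2$. Alternatively, let $\kappa=1$ and assume $\sigma^2\le\eta_i^{\max}/\eta_i^{\min}$ for all $i$. The conclusion of Theorem 5 holds if, for all $i$, the denominator below is positive and*

$$T\ge T_0\ge\left\lceil\frac{\eta_i^{\max}B-\eta_i^{\min}C}{\eta_i^{\min}N-\kappa\,\eta_i^{\max}B/(\sigma^2+Q_i)}\right\rceil.\tag{4}$$

*(ii) Let $\delta=C-N$. The conclusion of Theorem 6 holds if, for all $i$,*

$$\lambda\le\frac{\eta_i^{\min}\delta}{\eta_i^{\min}\delta+\eta_i^{\max}[(K-1)f(\beta^*)-\delta]}.\tag{5}$$

These three statements are proved in App. C. The following converse is proved in App. D.

**Proposition 8 (Tightness).** *Under (A1) and (A2), we have $D>C$. If (3) fails for some $i$, then the DRG plan is not an NE for some deterministic sequence of gains. The same holds for (2) and the FRG plan, provided that $T>T_0$ and that $\eta_i^{\min}$, $\eta_i^{\max}$ and $P_i^{\max}$ do not depend on $i$.*

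□ *Comment 1 (Relation to the published statements).* Condition (5) is Eq. (12) of [3]. The threshold in (4) with $\kappa=1$ is Eq. (10) of [3], which is therefore recovered as printed whenever $\sigma^2\le1$. A positive denominator is implicit there. A negative one gives $T_0\le0$, so the OP is scheduled at the last stage, where deviating pays because $D>C$. The choice $\kappa=\sigma^2$ is the one that makes (4) independent of the unit of power.

□ *Comment 2 (The restriction for $\kappa=1$ is necessary).* Take identical transmitters with $\rho=\eta^{\max}/\eta^{\min}<\sigma^2$, and let $\eta^{\min}P^{\max}$ decrease to $a(\beta^*)$. The printed denominator is

$$\eta^{\min}\left(N-\rho m_i/\sigma^2\right)\ge\eta^{\min}N\left(1-\rho/\sigma^2\right)>0,$$

so the printed $T_0$ stays bounded. Meanwhile $m_i\to N$, so (2) eventually fails. By Proposition 8, the printed statement is then false for every $T>T_0$. Sec. V gives an explicit instance.

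□ *Comment 3 (Why the channel statistics play no role).* The proof shows that a deviation would not pay even if the deviator knew all the gains in advance. His best case is a strong channel today followed by weak ones. This is analogous to the temptation to break collusion during a boom, described by Rotemberg and Saloner [11].

## V. Numerical results

Take $K=2$, $f(x)=e^{-1/(2x)}$, all gains equal to $1$, $\sigma^2=10$ and $P_i^{\max}=11$. Then $\beta^*=1/2$, $\tilde\gamma=1/3$, $p_i^*=10$ and $\tilde p_i=5$. In units of $1/e$,

$$B=2,\qquad D=\tfrac43,\qquad C=\tfrac2{\sqrt e}\approx1.213,\qquad N=1,\qquad m_i=\tfrac{20}{21}.$$

⋆ In the DRG, condition (5) allows $\lambda$ up to about $0.213$. The exact condition (3) allows $\lambda$ up to about $0.639$.

⋆ In the FRG, condition (4) with $\kappa=\sigma^2$ requires $T_0\ge17$. The exact condition (2) requires $T_0\ge3$.

⋆ The printed formula ($\kappa=1$) gives $T_0=1$. With $T=2$, following the plan yields a total normalized utility of $C+N\approx2.213$. Playing $7.5$ and then $10.5$ yields $D+m_i=16/7\approx2.286$. This plan is therefore not an NE.

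## VI. Conclusion

Once the sequence of gains is fixed, the two equilibrium theorems of [3] reduce to the same comparison between one stage of profit and the subsequent stages of loss. The two games differ only in the loss per stage and in the weight of the remaining stages. Making this comparison directly shortens the proof, relaxes the conditions, and identifies the noise factor needed in the finite-horizon threshold. The tightness results concern the plans of Definition 2 and arbitrary gain distributions. Other plans, or known channel statistics, may allow weaker conditions.

## Appendix A: Proof of Proposition 3

The function $h$ is positive on $(0,\infty)$ and tends to $0$ at both ends. The same is true of $\phi$ on $(0,\frac1{K-1})$. Each therefore attains its maximum at a critical point. The equations $h'=0$ and $\phi'=0$ are those of (A1), so $\beta^*$ and $\tilde\gamma$ are their respective unique maximizers. This gives $B>D\ge C\ge N$.

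The inequality $D\ge N$ reads $\tilde\gamma\le\beta^*$. Since $a(\cdot)$ is increasing, (A2) gives $\tilde p_i\le p_i^*\le P_i^{\max}$. It also gives $Q_i\ge(K-1)a(\beta^*)$, which is $m_i\le N$.

By (1), $U_i\le B\sigma^2/I_i$. If all the others are received at power $a(x)$, then $\sigma^2/I_i=1-(K-1)x$. If $i$ is received at $a(x)$ too, then $x_i=x$ and $U_i=\phi(x)$. Taking $x=\tilde\gamma$ and $x=\beta^*$ gives the first two rows of the table. If the others use full power, then $I_i\ge\sigma^2+Q_i$, which gives the third. ∎

## Appendix B: Proof of Proposition 4

Let $a_i=\min_ja_j$. Then $I_i\ge\sigma^2+(K-1)a_i$, that is,

$$0<\sigma^2/I_i\le1-(K-1)x_i.$$

By (1), $U_i\le\phi(x_i)\le C$. Equality throughout forces $x_i=\tilde\gamma$ and $a_j=a_i$ for all $j$, in which case the profile is $\tilde p$. ∎

## Appendix C: Proof of Theorems 5 and 6 and Corollary 7

*The theorems.* Set $(H,L)=(T_0,\,N-m_i)$ in the FRG and $(H,L)=(\frac{1-\lambda}\lambda,\,C-N)$ in the DRG.

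Fix the whole sequence of gains and any sequence of powers for transmitter $i$, while the others follow the plan. Let $\Delta_s$ be the resulting $U_i$ at stage $s$, minus its value when everybody follows the plan. By (1), $v_i$ changes by $R_i/\sigma^2$ times $\sum_sw_s\eta_i(s)\Delta_s$. We show that this sum is at most $0$.

Let $t$ be the first stage at which $i$ departs from the plan; if there is none, the sum is $0$. We have $\Delta_s=0$ for $s<t$. The departure changes $\omega$, so the others punish at every later stage. By Proposition 3, $\Delta_s\le-L\le0$ for all $s>t$ (in the FRG, the plan pays $C$ or $N$, hence at least $N$).

If $p^*$ is scheduled at stage $t$, then $\Delta_t\le0$ as well, and we are done. Otherwise $\Delta_t\le D-C$ and $\sum_{s>t}w_s\ge Hw_t$, so that

$$\sum_sw_s\eta_i(s)\Delta_s\le w_t\left[\eta_i^{\max}(D-C)-H\eta_i^{\min}L\right].\tag{6}$$

The right-hand side is at most $0$ by (2) or (3).

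Any strategy of $i$, even a randomized one, produces some sequence of powers on each realization. It therefore gains on no realization. Since utilities are bounded, it does not gain in expectation either, and both plans are NE.

For subgame perfection in the DRG, consider any history. If it contains no alarm, the continuation is the same plan with proportional weights, and the argument above applies. If it contains an alarm, the others play $p^*$ whatever happens, and $p_i^*$ is optimal at each stage by the second row of the table. ∎

*The corollary.* In (i), both choices of $\kappa$ satisfy $\kappa\eta_i^{\max}\ge\sigma^2\eta_i^{\min}$. Hence (4) gives

$$\eta_i^{\max}(D-C)\le\eta_i^{\max}B-\eta_i^{\min}C\le T_0\left[\eta_i^{\min}N-\frac{\kappa\,\eta_i^{\max}B}{\sigma^2+Q_i}\right]\le T_0\,\eta_i^{\min}(N-m_i),$$

which is (2). In (ii), we have $(K-1)f(\beta^*)=B-N$, so (5) reads

$$\lambda\,\eta_i^{\max}(B-C)\le(1-\lambda)\,\eta_i^{\min}(C-N).$$

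This implies (3) because $D<B$. ∎

## Appendix D: Proof of Proposition 8

Since $\phi'(\beta^*)=-(K-1)B\ne0$, we have $\tilde\gamma\ne\beta^*$. Thus $h(\tilde\gamma)<B$, which gives $C<D$.

Let $i$ violate the relevant condition. Put $t=1$ in the DRG and $t=T-T_0$ in the FRG. Give every gain its minimum value, except that $\eta_i(t)=\eta_i^{\max}$. Let $i$ follow the plan before stage $t$ and choose $a_i=\beta^*I_i$ from stage $t$ on. He can compute these values in advance, and he departs from the plan at stage $t$ because $\beta^*\ne\tilde\gamma$.

These powers are feasible. Put $A=\eta_i^{\min}P_i^{\max}$. Every other received power is at most $A$, by (A2) in the DRG and because the limits are identical in the FRG. Using (A2) again,

$$\beta^*I_i\le\beta^*[\sigma^2+(K-1)A]\le A.$$

With this deviation, $\Delta_t=D-C$, $\Delta_s=-L$ for $s>t$, and $\sum_{s>t}w_s=Hw_t$. So (6) is an equality. Its right-hand side is positive, and the deviation is profitable. ∎
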